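# HOW WELL CAN ANY MODEL TELL WHICH FACT WILL EXPIRE FIRST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two facts of the same age can have different remaining lifetimes, and a language model's hidden state may reveal which will expire first. We ask how often any predictor can get this comparison right. When anchors fall uniformly within validity spells, there is a universal ceiling. If the conditional hazard never rises with the forecast horizon, age-matched pair accuracy is at most $3/4$, and whichever of $m$ matched facts is trusted, it expires first with probability at least $1/m^2$. If the hazard may grow like the $(k-1)$th power of age, the pair ceiling is $\frac12+\Gamma(\frac1k+\frac12)/\{2\sqrt\pi\,\Gamma(\frac1k+1)\}$. These constants are sharp and require neither proportional hazards nor a frailty model. They hold at every finite follow-up for a weighted case-control comparison. Without weights, the smallest possible pair error is $(4\log2+o(1))/\{k\log(1/p)\}$ as the event rate $p$ tends to zero. Accuracy above a ceiling shows that the predictors foresee a rise in risk, such as an approaching deadline.

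## 1 INTRODUCTION

A frozen language model may correctly name two chief executives who have each held office for three years. One answer will become stale before the other. Anonymous (2026) forecast such expirations with a hazard model, EXPIRE, and test its hidden-state features on pairs matched by relation, anchor date, and age. Their Theorem 4.3 shows that a representation can improve on relation and recency within a stratum. It does not say how much improvement a whole population can offer. That is needed to interpret a matched accuracy, because the attainable maximum may be far below one.

Concordance is a standard measure of survival discrimination (Harrell et al., 1982), with risk-set and covariate-adjusted versions (Heagerty and Zheng, 2005; White and Rapsomaniki, 2015). Optimal rankings for a given population have been characterized (Nowak-Vila et al., 2023), and the current hazard is the best time-dependent score (Gandy and Matcham, 2022). Under proportional hazards, concordance can be computed from the distribution of the risk score (Gönen and Heller, 2005). The closest ceiling we know, the maximum expected C-index (arXiv:2506.05592), is likewise specific to a proportional-hazards model. Separately, Gott (1993) used the uniform position of an observer within a lifetime to forecast from age alone. We know of no earlier bound on age-matched concordance that holds uniformly over covariates and their distributions.

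For two facts of equal age with remaining lifetimes $R_1,R_2$ and predictors $X_1,X_2$, the simplest form of our result is

$$\mathbb E\max\{\mathbb P(R_1<R_2\mid X_1,X_2),\ \mathbb P(R_2<R_1\mid X_1,X_2)\}\le\frac34. \tag{1.1}$$

Matching is essential. With $n$ equally common and widely separated constant hazards, unmatched accuracy approaches $1-1/(2n)$. The same can happen at one particular age, so (1.1) is not a bound on each stratum. It holds on average because hazards that differ greatly are separated quickly by survival, and the ages at which they coexist receive few anchors.

We establish four results. First, hazard multiplied by attained age dominates a gamma variable in the Laplace order. Second, this comparison gives the exact ceiling for every matched-set size and every wear-out exponent $k\ge1$. Third, we find the rate and leading constant that govern the unweighted comparison when follow-up is short. Fourth, we give the exact ceiling on the information that predictors can add to age. Gamma frailty (Vaupel et al., 1979), which is known as a limiting law among survivors (Abbring and van den Berg, 2007), turns out to be extremal in a class that also allows crossing hazards and changing covariates.

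## 2 ROLLING-ORIGIN POPULATIONS

A record consists of an age $A>0$, predictors $X$, and a remaining lifetime $R\in(0,\infty)$. The total spell length is $T=A+R$. The predictors include $A$ and may contain event histories and hidden states of any dimension, recomputed at each anchor. Time is continuous, and we write

$$S_X(r)=\mathbb P(R>r\mid X)=\exp\Big\{-\int_0^r\lambda_X(s)\,ds\Big\}$$

for a locally integrable hazard $\lambda_X$. Throughout, $x=A+r$ denotes attained age at horizon $r$.

**Assumption 1 (uniform anchors).** *The ratio $A/T$ is uniform on $(0,1)$ and independent of $T$.*

This is the usual length-biased sampling law. It holds at a single anchor when spells arrive in a stationary flow. It also holds under calendar drift when anchors of constant density are pooled over complete spells. Equivalently,

$$\mathbb P(A\in da,\ T\in ds)=\mathbf 1\{a<s\}\,da\,\rho(ds),\qquad \int s\,\rho(ds)=1, \tag{2.1}$$

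where $\rho(ds)=\mathbb P(T\in ds)/s$.

Anonymous (2026) retain only facts that the model recovers at the anchor. If a fact remains recoverable from some date until it expires, the same sampling argument applies with age measured from that date.

**Assumption 2 (wear-out exponent $k$).** *For a fixed real $k\ge1$, the function $r\mapsto\lambda_X(r)/(A+r)^{k-1}$ is almost surely non-increasing.*

When $k=1$, facts may differ arbitrarily in volatility, but the predictors never indicate that a surviving fact will become riskier. Larger $k$ allows risk to grow as fast as a Weibull hazard of shape $k$. A known contract end or election date calls for a large exponent. Some such restriction is necessary, since otherwise $X$ could reveal the expiration date to any precision.

## 3 MATCHED COMPARISONS AND SCALED HAZARDS

The matching variable $G$ is any function of $X$ that determines $A$. For example, it may consist of age, relation, and anchor date. We fix an integer $m\ge2$ and consider two designs.

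In the *race design*, we draw $G$ and then $m$ conditionally independent records. A rule sees $X_1,\dots,X_m$ and names one fact to trust. It may randomize, and it may even be told the time of the first expiration. Its error $\varepsilon_m^{\rm race}$ is the probability that the trusted fact expires first.

In the *risk-set design*, follow-up ends at a horizon $M>0$, and a record is a case if $R\le M$. For a case that expires at horizon $r$, we draw $m-1$ independent controls that share its value of $G$ and survive beyond $r$. The rule sees $r$ and the $m$ predictor vectors in random order. It errs if it trusts the case. The weighted and unweighted errors are

$$\varepsilon_m^{\rm wt}=\mathbb E\big[\max(1,T/M)\,\mathbf 1\{R\le M,\ \text{error}\}\big],\qquad \varepsilon_m^{\rm un}=\mathbb P(\text{error}\mid R\le M). \tag{3.1}$$

The weight is observable for every case. It equals $1/\mathbb P(R\le M\mid T)$, so the weighted cases have total mass one. Guessing has error $1/m$ in each design. For $m=2$ we call one minus the error the *pair accuracy*.

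The analysis uses the scaled hazard $\xi$ and its tail among matched survivors,

$$\xi=\frac{x\,\lambda_X(r)}{k},\qquad \bar S(r)=\mathbb E\{S_X(r)\mid G\},\qquad \nu(z)=\frac{\mathbb E[S_X(r)\mathbf 1\{\xi>z\}\mid G]}{\bar S(r)}. \tag{3.2}$$

The function $\nu$ depends on $(G,r)$. Each design has an exposure measure $\mu(dX,dr)=q(A,r)S_X(r)\,dr\,\mathbb P(dX)$, with

$$q_{\rm race}(A,r)=\frac{mA^{m-1}}{x^m},\qquad q_{\rm wt}(A,r)=\frac{\mathbf 1\{r\le M\}}{\min(x,M)}. \tag{3.3}$$

We write $Q_b$ for the survival function of the gamma distribution with shape $b$ and rate one, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$.

## 4 THEORETICAL PROPERTIES

All statements concern population quantities, so they apply however a predictor was trained. Appendix A contains the proofs. The first result limits how often a fact can have a hazard that is small for its age.

**Proposition 4.1.** *Under Assumption 1, both exposure measures are probability measures. If Assumption 2 also holds, then each satisfies*

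$$\int e^{-t\xi}\,d\mu\le(1+t)^{-1/k}\qquad\text{for all }t\ge0.$$

The right side is the Laplace transform of the gamma law with shape $1/k$. Comparisons of this type underlie the $\mathcal L$-class of Klefsjö (1983) and the Laplace order (Alzaid et al., 1991). The proposition concerns only the pooled population, whereas matched error is nonlinear within each stratum. Complete monotonicity of $Q_{1/k}$ connects the two.

**Theorem 4.2.** *Under Assumptions 1-2, for every $m\ge2$, every $M>0$, every matching variable $G$, and every rule,*

$$\varepsilon_m^{\rm race}\ge D_{m,k}\quad\text{and}\quad\varepsilon_m^{\rm wt}\ge D_{m,k},\qquad\text{where }D_{m,k}=\frac km\int_0^\infty Q_{1/k}(z)^m\,dz.$$

*In each design, $D_{m,k}$ is the infimum over populations and rules. In particular, $D_{m,1}=1/m^2$, and the supremum of pair accuracy is*

$$C_k=1-D_{2,k}=\frac12+\frac{\Gamma(1/k+1/2)}{2\sqrt\pi\,\Gamma(1/k+1)}.$$

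Thus $C_1=3/4$ and $C_2=1/2+1/\pi$. The ceiling is approached when each spell has one fixed frailty and the predictor observes it. Additional dimensions, crossing hazards, and features that change between anchors therefore cannot raise the supremum.

Removing the weights shifts attention to short spells, and the constant ceiling disappears. Let $\varepsilon_k^\star(p)$ be the infimum of $\varepsilon_2^{\rm un}$ over all rules, matching variables, and populations that satisfy Assumptions 1-2 and $\mathbb P(R\le M)\ge p$. By rescaling time, it does not depend on $M$.

**Theorem 4.3.** *For every $k\ge1$ and $p\in(0,1)$,*

$$\varepsilon_k^\star(p)\ge\frac1{4k\{1+\log(1/p)\}}.$$

*Moreover, for fixed $k$,*

$$\lim_{p\downarrow0}\ \varepsilon_k^\star(p)\log(1/p)=\frac{4\log2}{k}.$$

An unweighted error of $\varepsilon$ is therefore possible only if the event rate is exponentially small in $1/(k\varepsilon)$. The limit is attained by a different family, in which log frailty has a triangular density.

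The next result drops Assumption 2 and describes what accuracy above $3/4$ implies.

**Proposition 4.4.** *Suppose only Assumption 1 holds, and take $k=1$ in (3.2). Let $\eta$ be the $\mu_{\rm wt}$-probability that the average hazard over the next doubling of age exceeds the current hazard, that is, $x^{-1}\int_r^{r+x}\lambda_X(s)\,ds>\lambda_X(r)$. Then every rule satisfies*

$$1-\varepsilon_2^{\rm wt}\le\frac34+\eta-\frac12\int\|\nu-Q_1\|^2\,d\mu_{\rm wt}.$$

A weighted accuracy of $.85$ thus requires a foreseeable rise in risk on at least a tenth of the exposure. When $\eta=0$, accuracy near $3/4$ forces the scaled hazard to be nearly standard exponential within most strata.

Finally, the populations that approach the ceiling of Theorem 4.2 are also extremal for logarithmic loss. Let $\psi$ be the digamma function and $\gamma$ Euler's constant.

**Proposition 4.5.** *Under Assumptions 1-2, the conditional mutual information satisfies*

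$$I(R;X\mid A)\le\log k+\psi(1+1/k),$$

*and the constant is sharp. For $k=1$ it equals $1-\gamma$ nats.*

The proof compares the true forecast with Gott's forecast $A/(A+r)$. For exponential lifetimes, $1-\gamma$ is an instance of the minimax predictive risk for scale families (Liang and Barron, 2004). The proposition extends that value to all non-increasing hazards.

## 5 NUMERICAL STUDIES

We first evaluate the constants and then relate them to the figures reported for EXPIRE. No new experiments were run.

### 5.1 EXACT CEILINGS

Table 1: **Sharp ceilings by wear-out exponent.** Entries are rounded values of the formulas in Theorem 4.2 and Proposition 4.5.

| Exponent $k$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Pair accuracy | .750 | .818 | .857 | .881 | .942 |
| Information beyond age (nats) | .423 | .730 | .967 | 1.159 | 1.879 |

The ceiling rises slowly, with $1-C_k\sim(\log2)/k$. The table can also be read in reverse. Under Assumption 1, a weighted pair accuracy of $.90$ rules out every exponent $k\le4$, so some conditional hazards must locally grow faster than the cube of age.

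### 5.2 APPLICATION TO REPORTED RESULTS

Anonymous (2026) report a pair accuracy of $.699$. Their statistic is unweighted, matches on age deciles, and requires controls to survive 24 months. It is not one of the statistics in Section 3 and should not be compared directly with Table 1.

Their other figures do show why exponents above one matter. If $k=1$, then $S_X(2u)\ge S_X(u)^2$, so every predictor has Brier score at horizon $u$ at least

$$\mathbb E[S_X(u)\{1-S_X(u)\}]\ge\mathbb P(u<R\le2u).$$

The test expiration rates in their Table C.5 make this floor $.285-.156=.129$ at 12 months, while their Table F.1 reports $.091$. Taken at face value, these estimates cannot be explained by differences in constant or declining volatility alone. The weighted comparison (3.1) would give a lower bound on the exponent needed to explain them.

## 6 CONCLUDING REMARKS

Once facts are matched on age, the best possible ranking is limited by how fast risk can be foreseen to rise. The limit is $3/4$ without wear-out and is explicit for every exponent $k\ge1$. The results assume uniform anchors, exact age matching, and exactly observed case times. A short anchor window under strong drift can violate the first condition, as can a model that forgets facts before they expire. Sharp ceilings for coarse matching and interval-censored cases remain open.

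## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

We write $\alpha=1/k\in(0,1]$ and $c_t=(1+t)^\alpha$. Interchanges of integration use Tonelli's theorem, and every subtracted term has a finite integral.

### A.1 MATCHED ERROR AND THE LAPLACE COMPARISON

The first lemma expresses the known optimality of the current hazard (Gandy and Matcham, 2022) in terms of $\nu$.

**Lemma A.1.** *For every rule and every nonnegative weight function $w$,*

$$\varepsilon_m^{\rm race}\ge\mathbb E\int_0^\infty\frac kx\,\bar S(r)^m\int_0^\infty\nu(z)^m\,dz\,dr, \tag{A.1}$$

$$\mathbb E[w(T)\mathbf 1\{R\le M,\ \text{error}\}]\ge\frac km\,\mathbb E\int_0^M\frac{w(x)}x\,\bar S(r)\int_0^\infty\nu(z)^m\,dz\,dr. \tag{A.2}$$

*Equality holds for the rule that trusts a fact with smallest current hazard.*

*Proof.* In the race design, given $X_1,\dots,X_m$, fact $i$ expires first at time $r$ with density $\lambda_{X_i}(r)\prod_lS_{X_l}(r)$. The error density is therefore at least $\min_i\lambda_{X_i}(r)\prod_lS_{X_l}(r)$, with equality for the stated rule. The facts share the same $x$, so

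$$\min_i\lambda_{X_i}(r)=\frac kx\int_0^\infty\prod_i\mathbf 1\{\xi_i>z\}\,dz.$$

Conditional independence given $G$ yields (A.1).

In the risk-set design, a control has law $S_X(r)\mathbb P(dX\mid G)/\bar S(r)$. Relative to $dr\prod_l\mathbb P(dX_l\mid G)$, the case occupies position $i$ and expires at $r\le M$ with density

$$\frac{\lambda_{X_i}(r)\prod_lS_{X_l}(r)}{m\,\bar S(r)^{m-1}}.$$

Its weight $w(x)$ does not depend on $i$. The same calculation gives (A.2). □

*Proof of Proposition 4.1.* We first show that both choices of $q$ satisfy

$$\mathbb E\int_0^\infty q(A,r)\,S_X(cx-A)\,dr=\frac1c\qquad\text{for }c\ge1. \tag{A.3}$$

By the tower property, $S_X(cx-A)$ can be replaced by $\mathbf 1\{T>cx\}$. For the race design, substituting $x=Ay$ gives

$$\int_1^\infty my^{-m}\,\mathbb P(T/A>cy)\,dy=\frac1c\int_1^\infty my^{-m-1}\,dy=\frac1c.$$

For the risk-set design, the ages $a>0$ with $a<x\le a+M$ form an interval of length $\min(x,M)$. Hence (2.1) gives, for every $f\ge0$,

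$$\mathbb E\int_0^Mf(x,T)\mathbf 1\{x<T\}\,dr=\int\rho(ds)\int_0^sf(x,s)\min(x,M)\,dx. \tag{A.4}$$

Taking $f(x,s)=\mathbf 1\{s>cx\}/\min(x,M)$ gives $\int(s/c)\,\rho(ds)=1/c$. This proves (A.3), and the case $c=1$ shows that $\mu$ has mass one.

Under Assumption 2, $\lambda_X(y-A)\le\lambda_X(r)(y/x)^{k-1}$ for $y\ge x$. The integral of the right side over $y\in[x,c_tx]$ is $\xi(c_t^k-1)=t\xi$. Therefore

$$S_X(r)\,e^{-t\xi}\le S_X(c_tx-A). \tag{A.5}$$

Multiplying by $q$ and applying (A.3) with $c=c_t$ completes the proof. □

### A.2 THE SHARP CEILING

**Lemma A.2.** *Let $Q=Q_\alpha$, $H(y)=\int_0^yQ(z)^{m-1}dz$, and $I_m=\int_0^\infty Q(z)^m\,dz$. Under Assumptions 1-2, both exposure measures satisfy $\int H(\xi)\,d\mu\ge I_m$.*

*Proof.* For $\alpha<1$,

$$\frac{z^{\alpha-1}e^{-z}}{\Gamma(\alpha)}=\int_1^\infty\frac{e^{-zt}(t-1)^{-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dt.$$

Integrating over a tail in $z$ shows that $Q$ is the Laplace transform of a positive measure on $[1,\infty)$. For $\alpha=1$ this holds with a point mass at one. By convolution, $Q(z)^{m-1}=\int e^{-zt}\sigma(dt)$ for a positive measure $\sigma$ on $[1,\infty)$, and so

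$$H(y)=\int\frac{1-e^{-ty}}t\,\sigma(dt).$$

Let $\zeta$ have survival function $Q$, so that $\mathbb Ee^{-t\zeta}=(1+t)^{-\alpha}$. Proposition 4.1 gives

$$\int H(\xi)\,d\mu\ge\mathbb EH(\zeta)=\int_0^\infty Q(z)^{m-1}\,\mathbb P(\zeta>z)\,dz=I_m.\qquad\square$$

The sharpness arguments use one construction. Let $\pi$ be a probability law on $(0,\infty)$. Draw a frailty $Z\sim\pi$ and a spell length $T_0$ with $\mathbb P(T_0>s\mid Z)=e^{-Zs^k}$, and suppose $\mathbb ET_0<\infty$. The *frailty population* generated by $\pi$ has record law

$$\mathbb P(Z\in dz,A\in da,T\in ds)=\frac{\pi(dz)\,\mathbf 1\{a<s\}\,da\;kzs^{k-1}e^{-zs^k}\,ds}{\mathbb ET_0}, \tag{A.6}$$

with $X=(A,Z)$ and $G=A$. Assumption 1 holds with $\rho(ds)=\mathbb P(T_0\in ds)/\mathbb ET_0$. Assumption 2 holds because $\lambda_X(r)=kZx^{k-1}$. Here $\xi=Zx^k$, and given $A$ and $R>r$, the law of $Z$ is proportional to $e^{-zx^k}\pi(dz)$. Trusting the smallest frailty attains equality in Lemma A.1.

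*Proof of Theorem 4.2.* We use the tangent inequality $a^m\ge mab^{m-1}-(m-1)b^m$ for $a,b\ge0$, together with

$$\bar S(r)\int_0^\infty\nu(z)Q(z)^{m-1}dz=\mathbb E\{S_X(r)H(\xi)\mid G\}.$$

For the race design, take $a=\bar S(r)\nu(z)$ and $b=(A/x)Q(z)$ in (A.1). Since $\int_0^\infty(A/x)^mx^{-1}dr=1/m$, Lemma A.2 gives

$$\varepsilon_m^{\rm race}\ge k\int H(\xi)\,d\mu_{\rm race}-\frac{k(m-1)}mI_m\ge\frac kmI_m.$$

For the weighted design, $w(x)=\max(1,x/M)$ satisfies $w(x)/x=1/\min(x,M)$. Taking $a=\nu(z)$ and $b=Q(z)$ in (A.2) gives

$$\varepsilon_m^{\rm wt}\ge\frac km\Big\{m\int H(\xi)\,d\mu_{\rm wt}-(m-1)I_m\Big\}\ge\frac kmI_m.$$

This proves both lower bounds.

For sharpness, let $\pi$ be the gamma law with shape $b>\alpha$ and rate one. Then $\mathbb P(T_0>s)=(1+s^k)^{-b}$ is integrable. Among matched survivors, $Z$ is gamma with shape $b$ and rate $1+x^k$. Thus every $\nu$ is a rescaling of $Q_b$, and

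$$\int_0^\infty\nu^m\,dz=\Big(\frac1b\int_0^\infty Q_b^m\,dz\Big)\int_0^\infty\nu\,dz.$$

The mean hazard among matched survivors is $(k/x)\int\nu\,dz$. Some fact expires first, and the weighted cases have mass one, so

$$\mathbb E\int_0^\infty\frac{mk}x\,\bar S(r)^m\!\int\nu\,dz\,dr=1,\qquad\mathbb E\int_0^M\frac{k\,w(x)}x\,\bar S(r)\!\int\nu\,dz\,dr=1.$$

By the equality case of Lemma A.1, both optimal errors equal $(mb)^{-1}\int Q_b^m\,dz$. The functions $Q_b$ increase with $b$, so dominated convergence gives the limit $D_{m,k}$ as $b\downarrow\alpha$.

It remains to evaluate the constants. Since $Q_1(z)=e^{-z}$, we have $D_{m,1}=1/m^2$. For independent gamma variables $\zeta,\zeta'$ of shape $\alpha$, the ratio $U=(\zeta-\zeta')/(\zeta+\zeta')$ is independent of their sum, and $U^2$ has the $\mathrm{Beta}(1/2,\alpha)$ law. Hence

$$I_2=\mathbb E\min(\zeta,\zeta')=\alpha(1-\mathbb E|U|),\qquad\mathbb E|U|=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}.$$

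Substitution into $C_k=1-kI_2/2$ gives the stated formula. □

### A.3 THE UNWEIGHTED COMPARISON

Let $E_1(z)=\int_1^\infty e^{-zt}t^{-1}dt=\int_z^\infty e^{-s}s^{-1}ds$. The constant in Theorem 4.3 comes from

$$\kappa=\|E_1\|^2=\int_1^\infty\!\!\int_1^\infty\frac{ds\,dt}{st(s+t)}=\int_1^\infty\frac{\log(1+t)}{t^2}\,dt=2\log2. \tag{A.7}$$

*Proof of Theorem 4.3.* Rescale time so that $M=1$. Put $\ell=\log(1/p)$ and

$$p'=\mathbb P(R\le1)=\int\min(s,1)\,\rho(ds)\ge p.$$

*Step 1: a bound that is linear in $\rho$.* Let $g(z)=\int e^{-zt}\sigma(dt)$, where $\sigma$ is a finite positive measure on $[1,\infty)$. By (A.5),

$$\bar S(r)\langle\nu,g\rangle=\int\mathbb E\{S_X(r)(1-e^{-t\xi})\mid G\}\frac{\sigma(dt)}t\ge\int\mathbb P(x<T\le c_tx\mid G)\frac{\sigma(dt)}t.$$

Let $v\ge0$ be a bounded function and set $y(x)=v(x)\min(x,1)$. Insert $\|\nu\|^2\ge2v(x)\langle\nu,g\rangle-v(x)^2\|g\|^2$ into (A.2) with $w=1$ and $m=2$. Applying (A.4) gives

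$$p'\varepsilon_2^{\rm un}\ge\int\Psi(s)\,\rho(ds), \tag{A.8}$$

where

$$\Psi(s)=k\int\frac{\sigma(dt)}t\int_{s/c_t}^s\frac{y(x)}x\,dx-\frac k2\|g\|^2\int_0^s\frac{y(x)^2}{x\min(x,1)}\,dx.$$

*Step 2: the finite bound.* Let $\sigma$ be the point mass at one, so that $\|g\|^2=1/2$, and let $v$ be constant. The function $\min(x,1)/x$ is non-increasing, and $1-2^{-\alpha}\ge\alpha/2$ by concavity. Therefore

$$\Psi(s)\ge\min(s,1)\Big[\frac v2-\frac{kv^2}4\{1+\log\max(s,1)\}\Big].$$

Under the probability measure $\min(s,1)\rho(ds)/p'$, the mean of $\max(s,1)$ is $1/p'\le1/p$. Jensen's inequality and (A.8) give $\varepsilon_2^{\rm un}\ge v/2-kv^2(1+\ell)/4$. The choice $v=1/\{k(1+\ell)\}$ proves the first claim.

*Step 3: the asymptotic lower bound.* Fix $K>1$ and $\delta>0$. In this step, implied constants depend only on $k$, $K$, and $\delta$. Take $\sigma(dt)=\mathbf 1\{1\le t\le K\}\,dt/t$, so that $\|g\|^2\le\kappa$, and put

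$$\kappa_K=\int_1^K\frac{\log(1+t)}{t^2}\,dt,\qquad c=1+K,\qquad L=(1+\delta)\ell,\qquad x_1=\frac\ell p,\qquad y_0=\frac2{kL}.$$

For small $p$ we have $0<\log x_1<L$. Define

$$y(x)=\begin{cases}y_0\min(cx,1),&0<x\le1,\\[2pt] 2/\{k(L-\log x)\},&1<x\le x_1,\\[2pt] 0,&x>x_1,\end{cases}$$

and let $y_1=y(x_1)$. Then $\ell y_0=2/\{k(1+\delta)\}$ and $\ell y_1\to2/(k\delta)$.

The function $y$ is non-decreasing on $(0,x_1]$. Also, $c_t\le c$ and $k\log c_t=\log(1+t)$ for $t\le K$. For $s\le x_1$, the first term of $\Psi(s)$ is therefore at least $\kappa_K\,y(s/c)$.

On $(0,1]$ we have $y(x)\le cy_0x$, and on $(1,x_1)$ we have $xy'(x)=ky(x)^2/2$. For $s\le x_1$, the subtracted term of $\Psi(s)$ is therefore at most

$$\frac k2\kappa c^2y_0^2\min(s,1)+\kappa\{y(s)-y_0\}\mathbf 1\{s>1\}.$$

If $s\le1$, then $y(s/c)=y_0s$. If $1<s\le x_1$, then $y(s/c)\ge y(s)-\frac k2y_1^2\log c$, because $y$ is constant on $[1/c,1]$. In both cases,

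$$\Psi(s)\ge\min(s,1)\{\kappa y_0-(\kappa-\kappa_K)y_1-O(\ell^{-2})\}.$$

For $s>x_1$, discarding the first term gives $\Psi(s)\ge-O(\ell^{-1})$. By (2.1), this range has $\rho$-mass at most $1/x_1\le p'/\ell$. Consequently (A.8) gives, uniformly over populations and rules,

$$\varepsilon_2^{\rm un}\ge\kappa y_0-(\kappa-\kappa_K)y_1-O(\ell^{-2}).$$

Multiply by $\ell$, and let $p\downarrow0$, then $K\to\infty$, and then $\delta\downarrow0$. This yields $\liminf\ell\,\varepsilon_k^\star(p)\ge2\kappa/k$.

*Step 4: a population attaining the limit.* Put $N=k\ell$, and let $W$ have density $2(N-w)/N^2$ on $[0,N]$. Use (A.6) with $\pi$ the law of $e^{-W}$. Expectations in this step are under the spell law. We have

$$\mathbb ET_0=\Gamma(1+\alpha)\,\mathbb Ee^{W/k}\le\frac{2e^\ell}{\ell^2},\qquad\mathbb E\min(T_0,1)\to1.$$

Hence $p'=\mathbb E\min(T_0,1)/\mathbb ET_0\ge p$ for small $p$.

Write $\tau=k\log x$, so that $\xi=e^{\tau-W}$, and let $\xi'$ be an independent copy. Define

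$$J(\tau)=\mathbb Ee^{-\xi}=\mathbb P(T_0>x),\qquad n(\tau)=\mathbb E\{\min(\xi,\xi')e^{-\xi-\xi'}\}=J(\tau)^2\|\nu\|^2.$$

For the optimal rule, Lemma A.1, identity (A.4), and $\min(x,1)\le1$ give

$$\varepsilon_2^{\rm un}\;\mathbb E\min(T_0,1)\le\int_{-\infty}^\infty\frac{n(\tau)}{2J(\tau)}\,d\tau. \tag{A.9}$$

Put $d=N-\tau$. The density of $\xi$ at $z$ is at most $2(d+\log z)_+/(N^2z)$, with equality for $z\le e^\tau$. We divide the integral into three ranges.

For $\tau<0$, we have $J\ge e^{-1}$ and $n\le e^\tau(\mathbb Ee^{-W/2})^2\le16e^\tau/N^2$. This range contributes $O(N^{-2})$.

For $\tau>N-1$, we use $n\le\mathbb E(\xi e^{-\xi})\,J=-J'J$. This range contributes at most

$$J(N-1)\le\frac2{N^2}\int_0^\infty(1+\log z)_+\frac{e^{-z}}z\,dz=O(N^{-2}).$$

For $0\le\tau\le N-1$, we have $d\ge1$. The measure $\min(z,z')e^{-z-z'}dz\,dz'/(zz')$ has mass $\|E_1\|^2=\kappa$, and the positive parts of $\log z$ and $\log z'$ have finite moments under it. Thus $n\le4(\kappa d^2+Cd)/N^4$ for an absolute constant $C$. Using $e^{-z}\ge\max(1-z,e^{-1})$ on $(0,1]$, we also have

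$$J\ge\frac2{N^2}\int_{e^{-d}}^1(d+\log z)\frac{e^{-z}}z\,dz\ge\frac{\max(d^2-2d,\ d^2/e)}{N^2}.$$

It follows that $n/(2J)\le(2\kappa+C'/d)/N^2$ for an absolute constant $C'$.

The right side of (A.9) is therefore at most $2\kappa/N+O(N^{-2}\log N)$. Since $N=k\ell$, we obtain $\limsup\ell\,\varepsilon_k^\star(p)\le2\kappa/k$. Together with Step 3 and (A.7), this proves the limit. □

### A.4 EXCESS ACCURACY AND INFORMATION

*Proof of Proposition 4.4.* Lemma A.1 and identity (A.3) do not use Assumption 2. Outside the event that defines $\eta$, we have $e^{-\xi}\le S_X(2x-A)/S_X(r)$, and on that event $e^{-\xi}\le1$. Thus (A.3) with $c=2$ gives $\int e^{-\xi}d\mu_{\rm wt}\le1/2+\eta$. Expanding the square in (A.2) and using $\|Q_1\|^2=1/2$, we obtain

$$\varepsilon_2^{\rm wt}\ge\frac12\int\|\nu\|^2d\mu_{\rm wt}=\frac12\int\|\nu-Q_1\|^2d\mu_{\rm wt}+\int(1-e^{-\xi})\,d\mu_{\rm wt}-\frac14.$$

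The last two terms sum to at least $1/4-\eta$. □

*Proof of Proposition 4.5.* Let $g_b(y)=b(1+y)^{-b-1}$ for $y>0$. A variable $Y$ with this density has $\mathbb E\log(1+Y)=1/b$ and $\mathbb E\log Y=-\gamma-\psi(b)$. Therefore

$$\mathbb E\log\{Yg_b(Y)\}=-1-\gamma+\log b-\psi(1+b). \tag{A.10}$$

Set $Y=(T/A)^k-1$, which is a one-to-one function of $R$ given $A$. By Assumption 1, $Y$ has density $g_\alpha$. By Assumption 2, its conditional hazard given $X$ is non-increasing.

Let $f_X$ be the conditional density of $Y$, and let $\Lambda$ be its conditional cumulative hazard evaluated at $Y$. Then $\Lambda$ is standard exponential, and monotonicity of the hazard gives $Yf_X(Y)\le\Lambda e^{-\Lambda}$. Hence $\mathbb E\log\{Yf_X(Y)\}\le-1-\gamma$, with equality when the conditional hazard is constant. The chain rule and (A.10) give

$$I(R;X\mid A)\le I(Y;X)=\mathbb E\log\frac{f_X(Y)}{g_\alpha(Y)}\le\psi(1+\alpha)-\log\alpha.$$

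For sharpness, take the gamma frailty population with shape $b>\alpha$. The variable $(T^k-A^k)/(1+A^k)$ is exponential given $X$ and has density $g_b$ given $A$. The same calculation gives $I(R;X\mid A)=\psi(1+b)-\log b$, which tends to the stated bound as $b\downarrow\alpha$. □
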